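# Bandit Feedback Costs AdaBandit a Factor of $k$ in Asymptotic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBandit (Zhang et al., 2019) is an adaptive online booster for $k$-class prediction with bandit feedback. Its asymptotic error is stated to be at most $8k/\Gamma$, as with full information, where $\Gamma$ is the sum of the squared edges of the weak learners. We show that this bound is false and that the worst-case error is $\Theta(\min\{1,k^2/\Gamma\})$. In particular, AdaBandit can err on a constant fraction of rounds when the stated bound is $8/k$. The extra factor persists if the loss estimator is replaced by any label-symmetric or nonnegative unbiased estimator. Tying one learning rate to the exploration rate removes it, and we show that the resulting error $O(k/\Gamma)$ is tight as well.

## 1. INTRODUCTION

We consider online boosting for $k$-class classification when the booster is told only whether its prediction was right. A natural approach is to run a full information booster on unbiased estimates of the losses. One expects the noise in the estimates to slow learning without changing the error that is eventually reached. We show that this expectation fails for the standard adaptive booster, and we determine by how much.

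Beygelzimer et al. (2015) introduced an adaptive online booster for two classes. It fits the weights of the weak learners with the logistic loss, treats each prefix of the ensemble as an expert, and chooses among the experts with Hedge. Jung et al. (2017) gave a multiclass version, Adaboost.OLM, with asymptotic error at most $8(k-1)/\Gamma$. Foster et al. (2018) improved the dependence on $k$ under full information by changing the surrogate loss. Boosting with bandit feedback was studied by Chen et al. (2014) for binary weak learners and by Brukhim and Hazan (2021) for regression. The closest work to ours is that of Zhang et al. (2019). They obtain AdaBandit by inserting a new unbiased estimator into Adaboost.OLM, and they conclude that bandit feedback affects only the sample complexity.

We prove that the worst-case error of AdaBandit has order $\min\{1,k^2/\Gamma\}$, while that of Adaboost.OLM has order $\min\{1,k/\Gamma\}$. With a small common edge $\gamma$, the two algorithms therefore need $\Theta(k^2/(\epsilon\gamma^2))$ and $\Theta(k/(\epsilon\gamma^2))$ weak learners to reach a small error $\epsilon$. The lower bounds use i.i.d. data, and every weak learner in them has a positive edge.

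The main tool is an embedding of an arbitrary adaptive expert sequence into the prefixes of a boosted ensemble whose weights are learned by the booster. As in the lower bounds of Beygelzimer et al. (2015) and Jung et al. (2017), our weak learners can read the label. One of our two expert sequences uses the elimination argument familiar from bandit mistake bounds (Auer and Long, 1999; Daniely and Helbertal, 2013; Filmus et al., 2024). That argument yields a one-time cost, and we show how to make Hedge pay it repeatedly. Lower bounds for other specific algorithms include those of Telgarsky (2012) for batch logistic boosting without weak learnability, Høgsgaard et al. (2023) for AdaBoost, and Mortazavi et al. (2024) for the bandit algorithm WSU-UX.

## 2. PRELIMINARIES

We write $n=k-1$ and $\sigma(x)=1/(1+e^{-x})$. The indicator function is $\mathbb I(\cdot)$, and $e_l$ is a standard basis vector. Labels are integers modulo $k$. When $y$ is the true label, $z$ denotes the wrong label $y+1$.

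### 2.1 Problem Setting

In round $t\le T$, the $N$ weak learners see $x_t$ and vote for labels $h^i_t$. Expert $j$ predicts a maximizer $\hat y^j_t$ of the score vector $s^j_t=\sum_{i\le j}\alpha^i_te_{h^i_t}$. AdaBandit draws an expert $i_t$ with probability proportional to $v^i_t$ and sets $\hat y_t=\hat y^{i_t}_t$. Its final prediction $\tilde y_t$ is drawn from the distribution $p_t$ that gives $1-\rho$ to $\hat y_t$ and $\rho/n$ to each other label. It observes $\mathbb I(\tilde y_t\ne y_t)$ and forms an estimate $\hat l_t$ of the loss vector $\mathbf 1-e_{y_t}$.

The updates use the logistic loss $L_y(s)=\sum_{l\ne y}\ln(1+e^{s_l-s_y})$.

- Learner $i$ receives the cost vector $\hat c^i_t=\sum_l(1-\hat l_{t,l})\nabla L_l(s^{i-1}_t)$, which estimates $c^i_t=\nabla L_{y_t}(s^{i-1}_t)$.
- The weight $\alpha^i_t$, initially $0$, takes a gradient step of size $\eta_t=\rho/(k^2\sqrt t)$ on $\alpha\mapsto\sum_l(1-\hat l_{t,l})L_l(s^{i-1}_t+\alpha e_{h^i_t})$. It is then projected onto $[-2,2]$.
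- The Hedge weight $v^i_t$, initially $1$, is multiplied by $\exp(-\lambda\hat l_{t,\hat y^i_t})$.

The published algorithm has Hedge rate $\lambda=1$. The *empirical edge* of learner $i$ and the *error* of the booster are
$$\gamma_i=\frac{\sum_tc^i_{t,h^i_t}}{\sum_tc^i_{t,y_t}},\qquad \mathrm{err}=\frac1T\sum_t\mathbb I(\tilde y_t\neq y_t).$$

We let $T\to\infty$ with $k$, $N$ and $\Gamma$ fixed, and "w.h.p." means with probability $1-o(1)$. The rates $\rho$ and $\lambda$ may depend on $T$, subject to
$$T^{-0.4}\le\rho\le 1/2,\qquad \rho/k\le\lambda\le1.$$
This covers constant $\rho$ and the recommended choice $\rho\propto T^{-1/3}$.

### 2.2 Loss Estimators

Unless stated otherwise, we use the estimator of Zhang et al. (2019):
$$\hat l_{t,l}=\frac{\mathbb I(\tilde y_t=y_t)\,\mathbb I(l\notin\{y_t,\hat y_t\})+\mathbb I(l=\tilde y_t=\hat y_t\ne y_t)}{p_{t,\tilde y_t}}.\tag{1}$$
It is unbiased over the draw of $\tilde y_t$, for every $y_t$ and $\hat y_t$. Its entries lie in $[0,n/\rho]$, and $\hat l_{t,y_t}=0$.

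**Definition 2.1 (Neutral Estimator).** An unbiased estimator is *neutral* if, whenever $\tilde y_t\ne y_t$, it gives the same value to all labels outside $\{\hat y_t,\tilde y_t\}$.

Every unbiased estimator computed from $\hat y_t$, $\tilde y_t$ and the feedback bit that treats the labels symmetrically is neutral. So is every nonnegative unbiased estimator, even one that uses the votes and the history. Indeed, a miss at $\tilde y_t$ is compatible with any other label $l$ being true, and in that case $\hat l_{t,l}$ must vanish.

## 3. MISTAKE BOUNDS

Theorem 3.3 of Zhang et al. (2019) states that, for $\lambda=1$ and with probability $1-(N+4)\delta$,
$$\mathrm{err}\le\frac{8k}{\sum_i\gamma_i^2}+2\rho+\tilde O\Big(\frac{k^3N^2}{T\rho^2\sum_i\gamma_i^2}\Big).\tag{2}$$
The last term is $o(1)$ in our setting. The proof applies a Hedge bound for losses in $[0,1]$ to the estimates (1), which can be as large as $n/\rho$. We first give a valid bound and then show that it is attained. Throughout, $c_0>0$ is an absolute constant.

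### 3.1 An Upper Bound

**Theorem 3.1 (Upper Bound).** Fix $\Gamma>0$. For any data and weak learners, w.h.p. either $\sum_i\gamma_i^2<\Gamma$ or
$$\mathrm{err}\le\frac{3n}{\Gamma}\min\Big\{3n,\;1+\frac{\lambda n}{\rho}\Big\}+\rho+o(1).$$

The proof is in Appendix A.1. For the published algorithm, the first term is at most $9k^2/\Gamma$. For $\lambda=\rho/k$, the scaling used in Exp4 (Auer et al., 2002), it is at most $6k/\Gamma$. This change restores the asymptotic bound in (2).

### 3.2 A Matching Lower Bound

**Theorem 3.2 (Lower Bound for AdaBandit).** Fix $k\ge2$, $\Gamma>0$ and an integer $1\le G\le n$. Let $\gamma>0$ be small enough in terms of $k$ and $\Gamma$, and let $N=\lceil\Gamma/\gamma^2\rceil$. Suppose that
$$\lambda\ge\frac{G\rho}{n}\ln\frac{k^3}{\rho}.\tag{3}$$
Then there are i.i.d. data and $N$ weak learners for which, w.h.p., every $\gamma_i\ge\gamma$ and
$$\mathrm{err}\ge c_0\,G\min\{1/k,\;k/\Gamma\}.$$

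The proof is in Appendix A.5. For any constant $\lambda$, condition (3) holds with $G=n$ once $\rho$ is small. Apart from the exploration term $\rho$, the worst-case error is then $\Theta(\min\{1,k^2/\Gamma\})$.

In particular, take $\Gamma=k^2$ and $\rho\propto T^{-1/3}$. Then (2) promises error $8/k+o(1)$, while the error is at least $c_0/2$. Hence **(2) is false for all large $k$**. For $\Gamma\ge k^2$, Theorems 3.1, 3.2 and 3.4 also determine the dependence on $\lambda$ up to a factor $O(\ln(k/\rho))$.

The mechanism is as follows. Suppose the $n$ leading experts predict $n$ different wrong labels. A typical round penalizes only the one that was played, so the group loses its lead at speed $1/n$. Unbiasedness is restored by a rare, large penalty that arrives after about $n/\rho$ rounds. A second group, waiting only $O(1/\rho)$ behind, then takes over. With $n$ groups taking turns, each expert errs at rate at most about $1/n$, while Hedge errs at a constant rate.

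### 3.3 Other Estimators

Zhang et al. (2019) designed (1) to improve on a simpler estimator. One may hope that a further improvement removes the extra factor.

**Theorem 3.3 (Lower Bound for Neutral Estimators).** Fix $k\ge2$, $\Gamma>0$, a constant $\rho\le1/k$, and a bounded neutral estimator. Run AdaBandit with this estimator and $\lambda=1$. For every small enough $\gamma>0$, there are i.i.d. data and $N=\lceil\Gamma/\gamma^2\rceil$ weak learners, which may observe the past of the run, for which w.h.p. every $\gamma_i\ge\gamma$ and
$$\mathrm{err}\ge c_0\min\{1,k^2/\Gamma\}.$$

The proof is in Appendix A.6. Together with Theorem 3.1, it shows that (1) is optimal among these estimators up to a constant factor.

### 3.4 Other Rules for Choosing the Expert

The last result shows that nothing more can be gained by changing the Hedge step.

**Theorem 3.4 (Lower Bound for Any Choice of Expert).** Fix $k\ge2$ and $\Gamma>0$. For every small enough $\gamma>0$, there are i.i.d. data and $N=\lceil\Gamma/\gamma^2\rceil$ fixed classifiers for which, under any rule for choosing $i_t$, w.h.p. every $\gamma_i\ge\gamma$ and
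$$\mathrm{err}\ge c_0\min\{1,k/\Gamma\}.$$
The same holds for any bounded unbiased estimator with constant $\rho$, and for Adaboost.OLM.

The proof is in Appendix A.3.

These are worst-case results. We have not optimized $c_0$, so our examples violate the explicit constant in (2) only for very large $k$. The weak learners in Theorems 3.2 and 3.3 adapt to the run, and the threshold on $\gamma$ in Theorem 3.3 depends on $\rho$ and the estimator. BanditBBM, the other algorithm of Zhang et al. (2019), has no Hedge step and is not affected.

## Appendix A. DETAILED PROOFS

Constants in $O(\cdot)$ may depend on anything that is fixed as $T\to\infty$. We repeatedly use the following consequence of the Azuma–Hoeffding inequality.

**(C)** W.h.p., a martingale started at zero stays within $T^{0.91}$ up to time $T$ if its increments are $O(1/\rho)$. It stays within $T^{0.51}$ if they are $O(1)$.

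### A.1 Proof of Theorem 3.1

Let $M_i$ be the number of mistakes of expert $i$. We use one inequality from Appendix A.4 of Zhang et al. (2019), whose derivation does not involve Hedge. With probability $1-N\delta$,
$$\Big(\sum_i\gamma_i^2\Big)\min_iM_i\le4n(\ln2)\,T+\tilde O\big(k^2N\sqrt T/\rho\big),$$
where $\tilde O$ hides factors of $\ln(1/\delta)$. Taking $\delta=1/T$, we get w.h.p. that $\sum_i\gamma_i^2\ge\Gamma$ implies $\min_iM_i\le3nT/\Gamma+o(T)$.

Fix a round and condition on the past, the example and the votes. Let $Q_l$ be the probability that $\hat y=l$, and put
$$Y=\frac1\lambda\sum_lQ_l\big(1-e^{-\lambda\hat l_l}\big)\ \ge\ \sum_lQ_l\frac{\hat l_l}{1+\lambda\hat l_l}.$$
The total Hedge weight is multiplied by $1-\lambda Y$. Comparing it with the weight of the best expert and applying (C) gives
$$\sum_tY_t\le\min_iM_i+\frac{\ln N}\lambda+o(T)=\min_iM_i+o(T).$$

We bound $\mathbb EY$ from below in two ways. First, $\hat l_l\le n/\rho$ and unbiasedness give $\mathbb EY\ge(1-Q_y)/(1+\lambda n/\rho)$.

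Second, for $l\ne y$ we have $\hat l_l=1/(1-\rho)$ on the event $\tilde y=\hat y\in\{y,l\}$. This event has probability $(1-\rho)(Q_y+Q_l)$, so
$$\mathbb EY\ge\frac{1-\rho}{1-\rho+\lambda}\sum_{l\ne y}Q_l(Q_y+Q_l)\ge\frac13\Big(Q_y(1-Q_y)+\frac{(1-Q_y)^2}n\Big)\ge\frac{1-Q_y}{3n}.$$

The probability of a mistake is at most $1-Q_y+\rho$. Since $0\le Y\le n/\rho$, summing over rounds and applying (C) proves the theorem. ∎

### A.2 Controlling the Learned Weights

A *design* consists of a distribution of examples, a finite set of *programs* $\pi$, votes $h^i(x,\pi)$, and *target weights* $a_i\in(0,2]$. Write $s^i=\sum_{j\le i}a_je_{h^j}$. We require that, for every $i$ and $\pi$, the weight $a_i$ minimizes over $[-2,2]$ the strictly convex function
$$F_{i,\pi}(\alpha)=\mathbb E\,L_y(s^{i-1}+\alpha e_{h^i}).$$
The *design edges* are the numbers
$$-F'_{i,\pi}(0)\Big/\mathbb E\sum_{l\ne y}\sigma(s^{i-1}_l-s^{i-1}_y).\tag{4}$$
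They are positive because $a_i>0$. In our designs, $x$ encodes $y$ and all the random variables used to define the votes.

The next lemma is a stochastic approximation argument of a standard kind (Kushner and Yin, 2003).

**Lemma A.1.** Draw the examples i.i.d. from a design, and choose the program of each round as a function of the past. Fix $\delta>0$. However $\hat y_t$ is chosen, w.h.p. $|\alpha^i_t-a_i|\le\delta$ for all $i$ and all $T^{0.9}\le t\le T$. If all design edges exceed $\gamma$, then w.h.p. every $\gamma_i\ge\gamma$.

*Proof.* Put $T_i=4^i\lceil T^{0.85}\rceil$. We prove by induction on $i$ that, for every $\delta$, the claim for $\alpha^i_t$ holds from time $T_i$ on.

By strict convexity there is $b>0$ such that, for all $\pi$ and $\alpha\in[-2,2]$, we have $F'_{i,\pi}(\alpha)\ge3b$ if $\alpha\ge a_i+\delta$, and $F'_{i,\pi}(\alpha)\le-3b$ if $\alpha\le a_i-\delta$. Apply the induction hypothesis with a smaller $\delta$. It shows that, for $t\ge T_{i-1}$, the conditional mean of the stochastic gradient satisfies the same bounds with $2b$ in place of $3b$.

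Let $\xi_t$ be the gradient minus its conditional mean. Both $|\xi_t|$ and its conditional variance are $O(1/\rho)$, since $\mathbb E\hat l_l^2\le n/\rho$. Take $\theta=\theta_0\sqrt s$ with a small constant $\theta_0$. For $u\ge s$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E[e^{\pm\theta\eta_u\xi_u}\mid\text{past}]\le e^{\theta\eta_ub}.$$
By the maximal inequality for nonnegative supermartingales,
$$\Big|\sum_{u=s}^t\eta_u\xi_u\Big|\le\delta+b\sum_{u=s}^t\eta_u\quad\text{for all }t\ge s,$$
except with probability $2e^{-\theta_0\delta\sqrt s}$. So w.h.p. this holds for all $s\ge T_0$.

Suppose $\alpha^i_u>a_i+\delta$ throughout $[s,t+1]$, where $s\ge T_{i-1}$. On this interval the projection can only lower the iterate, so
$$\alpha^i_{t+1}\le\alpha^i_s+\delta-b\sum_{u=s}^t\eta_u.$$
The sum of $\eta_u$ over $[T_{i-1},T_i)$ has order $\rho T^{0.425}$, which tends to infinity. Hence the iterate is at most $a_i+\delta$ at some time in $[T_{i-1},T_i]$. Single steps are $o(1)$, so afterwards it never exceeds $a_i+3\delta$. The lower bound is symmetric. As $\delta$ is arbitrary, the induction is complete.

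Finally, $\gamma_i\ge\gamma$ is equivalent to $\sum_t(\gamma c^i_{t,y_t}-c^i_{t,h^i_t})\ge0$. The summands are bounded. When the weights are close to their targets, the conditional means of the summands exceed a positive constant. Now apply (C). ∎

The proof also covers any bounded unbiased estimator with constant $\rho$. It covers Adaboost.OLM too, which uses exact losses and steps proportional to $1/\sqrt t$.

We will need the following way of coupling votes. A list of learners votes *in rotation* with probabilities $q_1,q_2,\ldots\in[0,1]$ if, for a fresh uniform $U\in[0,1)$, exactly $\lfloor U+q_1+\dots+q_j\rfloor$ of the first $j$ learners vote $y$ and the rest vote $z$. The $j$th learner then votes $y$ with probability $q_j$.

### A.3 Proof of Theorem 3.4

We build an ensemble in which all experts are wrong on a common set of examples. For later use, we allow it to be placed after other learners of small total weight.

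**Lemma A.2.** There is an absolute constant $c_1>0$ with the following property. For all $k\ge2$ and $\Gamma>0$, there are $\mu\ge c_1\min\{1,k/\Gamma\}$ and $\zeta>0$ as follows. Take any design, possibly empty, whose target weights sum to at most $\zeta$. For all small enough $\gamma$, it extends to a design with $N=\lceil\Gamma/\gamma^2\rceil$ learners such that:

1. all design edges exceed $\gamma$;
2. on an event of probability $\mu$, every added expert has $s_z-s_y\ge1$.

*Proof.* Call $s_z-s_y$ the *lead*. The original learners change each score difference by at most $\zeta$, and we take $\zeta\le1/20$.

Let $J\ge30$ be the least integer with $n2^J\ge256\Gamma$, and put $\tau_j=n2^j+n+j+1$. Note that $2\tau_j-\tau_{j+1}=n+j$. Give each example an independent *difficulty* $\tau\in\{0,1,\dots,\tau_0\}\cup\{\tau_1,\dots,\tau_J\}$, with
$$\mathbb P(\tau\ge i)=(1+10/n)^{-i}\quad(i\le\tau_0),\qquad \mathbb P(\tau\ge\tau_{j+1}\mid\tau\ge\tau_j)=\frac{1-2^{-j-2}}2\quad(j<J).$$
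Call an example *deep* if $\tau=\tau_J$ and *shallow* if $\tau=\tau_{J-1}$. The deep examples have probability $\mu\ge e^{-30}2^{-J-1}$, which is of the required size. The shallow examples have probability between $\mu$ and $2\mu$.

*Step 1: building a large lead.* Add $2\tau_{J-1}$ learners with target weight $2$. The $i$th of them votes $z$ if $i\le\tau$, and $y$ otherwise. We check that $F'(2)<0$ for each, first taking $\zeta=0$. The wrong votes contribute at most $\mathbb P(\tau\ge i)$ to $F'(2)$, and every right vote contributes negatively.

- Let $i\le\tau_0$. The examples with $\tau=i-1$ have probability $(10/n)\mathbb P(\tau\ge i)$. After the vote, all $n$ of their differences $s_l-s_y$ are at least $-2$. They contribute at most $-10\sigma(-2)\mathbb P(\tau\ge i)$, and $10\sigma(-2)>1$.
- Let $\tau_j<i\le\tau_{j+1}$. The examples with $\tau=\tau_j$ have probability $\frac{1+2^{-j-2}}{1-2^{-j-2}}\mathbb P(\tau\ge i)$. After the vote, their lead is at least $2(n+j)$. Since $\sigma(2(n+j))\ge1-2^{-j-2}$, they outweigh the wrong votes.
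- Let $i>\tau_J$. Then all votes are right.

These finitely many strict inequalities persist if $\zeta$ is small enough in terms of $k$ and $J$. The deep lead is at least $2-\zeta$ throughout this step.

At the end of the step, the deep lead is at least $D=n2^{J+1}$ and the shallow lead is within $\zeta$ of zero. Call all other differences $s_l-s_y$ with $l\ne y$, on any example, *residual*. Each is at most $-2(n+J-1)+\zeta$. Therefore
$$\mathbb E\sum_{\text{residual}}e^{s_l-s_y}\le2e^{-2J}\le\mu/10.\tag{5}$$

*Step 2: reducing the lead slowly.* Let $a=16\gamma\le1/20$. Add learners with target weight $a$ until there are $N$ learners in all. They vote as follows.

- On shallow examples they alternate between $y$ and $z$, and a fair coin decides which comes first.
- On deep examples they vote in rotation, with probabilities to be chosen separately for each program.
- On all other examples they vote $y$.

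Residual differences never increase. By (5), they contribute at most $\mu/10$ to the expected loss, to the denominator of (4), and to $|F'|$ and $F''$ on $[0,a]$. The shallow leads stay in $[-0.1,0.1]$. Half of the shallow examples receive each vote, so these leads contribute at most $\mu/20$ to $|F'|$. Any two deep leads differ by at most $2a+2\zeta<1$.

We choose the rotation probabilities one at a time, maintaining that all deep leads are at least $3$. With probability $q=0$ for the next learner, the deep leads contribute at least $0.9\mu$ to $F'(a)$. With $q=1$, they contribute at most $-0.9\mu$. By continuity, some $q$ gives $F'(a)=0$, and we choose it.

On $[0,a]$ we have $\mu/5\le F''\le\mu$, where the lower bound comes from the shallow examples. Hence
$$-F'(0)\ge a\mu/5,\qquad F(0)-F(a)\le\mu a^2/2.$$
The denominator of (4) is at most $3\mu$, so the design edge is at least $a/15>\gamma$.

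For small $\gamma$ we have $N\le2\Gamma/\gamma^2$. The expected loss has therefore fallen by at most $256\Gamma\mu\le\mu D/2$ in this step. It started above $\mu D$, and the shallow and residual terms account for at most $2\mu$. So the mean of $\ln(1+e^{\text{lead}})$ over deep examples is at least $D/2-2$. Every deep lead is then at least $D/2-4\ge3$, which maintains the invariant.

The number of learners before Step 2 and their finitely many positive design edges do not depend on $\gamma$. For small $\gamma$, that number is below $N$ and those edges exceed $\gamma$. ∎

To prove Theorem 3.4, extend the empty design with a single program. By Lemma A.1, w.h.p. every $\gamma_i\ge\gamma$, and from round $T^{0.9}$ on all experts are wrong on all deep examples. On such a round, the final prediction is wrong with probability at least $1/2$. By (C), $\mathrm{err}\ge\mu/2-o(1)$. ∎

### A.4 Embedding an Expert Game

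In the *expert game*, there is a fixed number of experts. Before each round, an adversary who sees the past chooses an offset $\pi_r$ for each expert $r$, and that expert predicts $y+\pi_r$. The player chooses an expert, explores and estimates the loss as AdaBandit does.

Expert $r$ has a *position* $d_r$, which changes by $\hat l_{y+\pi_r}-\hat l_y$ in each round. It is chosen with probability proportional to $e^{-\lambda d_r}$. A right expert does not move, and a wrong expert moves by $1$ in expectation.

Call a strategy of the adversary a *$\kappa$-attack* if it has the following property. From any initial positions within $O(T^{0.91})$ of each other, w.h.p. for all $u\le T$:

1. some expert is wrong in at most $\kappa u+O(T^{0.91})$ of the first $u$ rounds;
2. the player is wrong in at least $u/40-O(T^{0.91})$ of them.

**Lemma A.3 (Embedding).** Let $k\ge5$ and $1/k\le\kappa\le1$, and suppose there is a $\kappa$-attack with $m$ experts. Let $\gamma$ be small enough in terms of $k$, $\Gamma$ and $m$. Then there are i.i.d. data and $\lceil\Gamma/\gamma^2\rceil$ adaptive weak learners for which w.h.p. every $\gamma_i\ge\gamma$ and
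$$\mathrm{err}\ge\frac{\min\{\mu,1/k\}}{160\,\kappa}-o(1),$$
where $\mu$ is given by Lemma A.2.

*Proof.* Put $\nu=\min\{\mu,1/k\}/4$ and $\beta=\nu/\kappa\le1/4$. Let $y$ be uniform. Independently, an example is an *attack* example with probability $\beta$, a *balancing* example with probability $\nu$, and *plain* otherwise. A program is a vector of $m$ offsets. Let $g_r=y+\pi_r$ on attack examples and $g_r=y$ on plain examples.

*Step 1: the votes.* Let $H=\lceil4/\nu\rceil$. We use $m$ blocks of learners. Each block consists of one *mask* learner, then a list of *signal* learners, then $k-1$ more mask learners.

On attack and plain examples, the $j$th mask learner of a block votes $w+j$, where $w$ is an independent uniform label. The signal learners of block $r$ vote a uniformly random ordering of the following multiset: take $H$ copies of every label, add one copy of $g_r$, and, if $r>1$, remove one copy of $g_{r-1}$.

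On balancing examples, the mask learners of each block vote in rotation. The signal learners vote in a separate rotation. All these probabilities lie in $[0,2/k]$ and are chosen in Step 2.

Each signal learner has target weight $a_{\rm s}$. Each mask learner has target weight $a_{\rm m}$, equal to twice the total weight of all signal learners. We take $a_{\rm s}$ so small that the weights of all these learners sum to at most $\min\{\zeta,\nu/k\}$.

*Step 2: making the targets optimal.* Fix a program, and choose the rotation probabilities in the order of the learners. At $s=0$, the derivative of $L_y$ in the direction $e_h$ is $\frac12-\frac k2\mathbb I(h=y)$. At the actual scores it differs from this by at most $\nu/4$.

On attack and plain examples, each learner votes $y$ with probability within $1/(Hk)$ of $1/k$. So these examples contribute at most $1/(2H)\le\nu/8$ in absolute value to the expected derivative at $s=0$. With rotation probability $q$, the balancing examples contribute $\nu(1-kq)/2$.

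Thus $F'$ at the target weight is positive for $q=0$ and negative for $q=2/k$. Choose $q$ to make it vanish. This defines a design, which we extend by Lemma A.2.

*Step 3: the experts under the target weights.* Call the expert at the end of block $r$ the $r$th *programmed* expert. On attack and plain examples, its score vector is a multiple of $\mathbf 1$ plus $a_{\rm s}e_{g_r}$, so it predicts $g_r$. On balancing examples, each block gives at most two mask votes to $y$ and at least three to $z$. Hence every programmed expert predicts $z$ there.

Every other expert is wrong with probability at least $3\nu$, under every program. An expert strictly inside a block is wrong on non-balancing examples with $w=y$, since $y$ is then one mask vote behind. These examples have probability $(1-\nu)/k\ge3\nu$. An expert added by Lemma A.2 is wrong with probability at least $\mu\ge4\nu$.

All these comparisons of scores have a fixed positive margin, so they persist for weights close to the targets.

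*Step 4: running the attack.* Use the zero program through round $t_1=\lceil T^{0.95}\rceil$. Afterwards choose programs by the $\kappa$-attack, advancing it only on attack rounds. Its initial positions are the cumulative estimated losses of the programmed experts at time $t_1$.

Consider first an idealized run with two changes. From round $T^{0.9}$ on, the programmed experts predict as in Step 3. After round $t_1$, Hedge draws only among the programmed experts. By Lemma A.1, w.h.p. the first change alters no prediction, and every $\gamma_i\ge\gamma$.

From round $T^{0.9}$ on, the programmed experts agree with each other except on attack rounds after $t_1$. Their relative Hedge weights change only on those rounds. By (C), the initial positions are within $O(T^{0.91})$ of each other. Hence the attack rounds after $t_1$ form the expert game, and w.h.p.
$$\mathrm{err}\ge\beta/40-o(1).$$

Moreover, at every time $t\ge t_1$, some programmed expert has made at most
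$$(\nu+\kappa\beta)t+O(T^{0.91})=2\nu t+O(T^{0.91})$$
mistakes. Each non-programmed expert has made at least $3\nu t-O(T^{0.91})$. By (C), the same bounds hold for the cumulative estimated losses. The non-programmed experts therefore hold a share of the Hedge weight of at most
$$N\exp\big(-\lambda(\nu T^{0.95}-O(T^{0.91}))\big)\le T^{-2}.$$
Coupling the draws of $i_t$ round by round, the real and idealized runs coincide w.h.p. ∎

### A.5 Proof of Theorem 3.2

If $k\le4$ or $G=1$, the claim follows from Theorem 3.4 after decreasing $c_0$. Otherwise it follows from Lemma A.3 and the next lemma.

**Lemma A.4.** Let $k\ge5$ and $2\le G\le n$, and assume (3). Against the estimator (1), there is a $(1/G)$-attack with $nG$ experts.

*Proof.* Split the experts into groups $0,\dots,G-1$ of size $n$. Put $B=n/\rho\ge8$. Let $X_0$ be the largest initial position, and let $X_j=X_0+4Bj/G$.

To *push* a group to level $X$, let its members with position below $X$ predict $z$ and all other experts predict $y$, until no member is below $X$. During a push we have $\hat y\in\{y,z\}$, so (1) gives
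$$\hat l_z=\mathbb I(\tilde y=\hat y)/(1-\rho)\le2.$$
A member that starts at or below $X$ therefore ends in $[X,X+2]$.

First push each group $g$ to $X_g$, one group at a time. W.h.p. this takes $O(T^{0.91})$ rounds. Then run phases $j=0,1,\dots$. At the start of phase $j$, group $j\bmod G$ lies in $[X_j,X_j+2]$, and all other experts are at or above $X_{j+1}$. The phase has two stages.

1. *Spread.* The members of this group predict the $n$ distinct wrong labels, and all other experts predict $y$. The stage ends after the player's first correct prediction, or after $\lceil B\rceil$ rounds.
2. *Push* the group to $X_{j+G}=X_j+4B$.

In the first stage, a mistake moves at most one member, by at most $2$. The last round moves each member by at most $B$. So the group ends this stage at or below $X_j+2+3B\le X_{j+G}$, and the invariant is preserved.

Only one group is wrong in any round. Averaging over the experts gives the first property of an attack, with $\kappa=1/G$.

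Before each spread round, the members' distances above $X_j$ sum to at most $2n+2B$. Some member is therefore at or below
$$X_j+2+2/\rho\le X_j+3B/n\le X_{j+1}-B/G.$$
By (3), $\mathbb P(\hat y=y)\le n^2e^{-\lambda B/G}\le1/B$. Hence $\mathbb P(\tilde y=y)\le2/B$.

Among the first $u$ rounds, let $A$ count the spread rounds, $K$ the correct predictions in them, and $P$ the phases begun. By (C), $K\le2A/B+T^{0.51}$. Also $P\le K+A/B+1$, so
$$BP\le3A+O(T^{0.91}).$$
The push in each phase has at most $4B+1\le4.5B$ rounds with $\tilde y=\hat y$, and each round is of this kind with probability at least $1/2$. By (C), pushes take at most $9BP+O(T^{0.91})$ rounds in total. Thus $u\le28A+O(T^{0.91})$. The player makes at least
$$A-K\ge3A/4-T^{0.51}\ge u/40-O(T^{0.91})$$
mistakes. ∎

**Remark.** These weak learners need only the information that the original protocol gives them. Suppose learner $i$ knows $\hat l_1,\dots,\hat l_{t-1}$. It can then compute the weights, the program, all votes, and the matrix $C$ with columns $\nabla L_l(s^{i-1}_t)$. It receives $C(\mathbf 1-\hat l_t)$. The off-diagonal entries of $C$ are positive and its columns sum to zero, so by the Perron–Frobenius theorem its kernel is spanned by a positive vector. Since $\hat l_{t,y_t}=0$, the learner recovers $\hat l_t$. This vector has at least two nonzero entries exactly when $\tilde y_t=y_t$, so each learner can run the attack on its own.

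### A.6 Proof of Theorem 3.3

If $k\le54$, the claim follows from Theorem 3.4 after decreasing $c_0$. Otherwise it follows from Lemma A.3 and the next lemma.

**Lemma A.5.** Let $k\ge55$ and $\lambda=1$, and fix $\rho\le1/k$. Against every bounded neutral estimator, there is a $(54/n)$-attack.

*Proof.* Let $B$ bound $|\hat l_l-\hat l_{l'}|$. Choose $m$ with $\ln m\ge2B+1$ and $\sqrt m\ge2n^2e^B$. We use experts $0,1,\dots,m$.

To *reset to level $X'$*, let the experts below $X'$ predict $z$ and the rest predict $y$, until none is below $X'$. The expert with the smallest position is wrong throughout a reset, and it moves by $1$ per round in expectation.

Begin by resetting to the largest initial position. W.h.p. this takes $O(T^{0.91})$ rounds. Then repeat the following phase. At its start, let $X=d_0$. All positions are within $B$ of $X$.

1. *Eliminate.* Set $S=\{1,\dots,m\}$ and continue while $|S|\ge\sqrt m$.
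   - Expert $0$ and the $\lfloor|S|/n^2\rfloor$ members of $S$ with the largest positions predict $y$.
   - The rest of $S$ is split as evenly as possible among the wrong labels.
   - Any other expert predicts $z$ if it is below $X+\ln m$, and $y$ otherwise.
   - If $y\in\{\hat y,\tilde y\}$, keep in $S$ only the members that predicted $y$. Otherwise remove the members that predicted $\hat y$ or $\tilde y$.
2. *Catch up.* While some position is below $X-\ln m-1$, the experts below $X$ predict $z$ and the rest predict $y$.
3. *Reset* to level $X'=X+\ln m+B$.

No position reaches $X'$ before the third stage. The phase therefore ends with all positions in $[X',X'+B]$, as the next phase requires.

Consider the first stage, and measure Hedge weights in units of $e^{-X}$. By neutrality, the current members of $S$ have not moved during the phase. Their total weight is at least $\sqrt m\,e^{-B}\ge2n^2$, and at most a fraction $1/n^2$ of it is on $y$. The right experts outside $S$ have total weight at most $2$. Hence
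$$\mathbb P(y\in\{\hat y,\tilde y\})\le2/n^2+\rho/n\le3/n^2.$$
On this event, $\ln|S|$ falls by at most $\ln(2n^2)\le n$. Otherwise at most $2(|S|/n+1)\le3|S|/n$ members are removed, and $\ln|S|$ falls by at most $6/n$. The expected fall is thus at most $9/n$ per round.

Among the first $u$ rounds, let $A_1,A_2,A_3$ count the rounds of the three stages, and let $P$ count the completed first stages. Each completed first stage lowers $\ln|S|$ by at least $\frac12\ln m$. By (C),
$$\tfrac12P\ln m\le9A_1/n+O(T^{0.51}).$$
In a third stage, the expert with the smallest position advances by at most $2\ln m+2B+1\le3\ln m$. By (C) again,
$$A_3\le3P\ln m+O(T^{0.51})\le54A_1/n+O(T^{0.51}).$$
Expert $0$ is wrong only during resets, which gives the first property of an attack.

Since $n\ge54$, we also get $A_1+A_2\ge u/2-O(T^{0.91})$. In the second stage, the right experts have total weight at most $m$, while some wrong expert has weight at least $em$. So in each round of the first two stages, the player is wrong with probability at least $1/2$. By (C), it makes at least $u/4-O(T^{0.91})$ mistakes. ∎
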